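# The Implosion Breakdown Point of Robust Sliced Inverse Regression: A Square Root Law in High Dimensions and an Improved Procedure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gather, Hilker and Becker proposed a robust version of Sliced Inverse Regression, called DAME, and placed its implosion breakdown point between roughly $\alpha/s$ and $\alpha/2$. Here $s$ is the slice size and $\alpha\in[1/2,1)$ is a tuning constant. We determine this breakdown point for elliptical regressors under a tightness condition on the radius, when the dimension $d$ grows, $d=o(n)$, and the reduced dimension is $o(d)$. For fixed $s\ge4$ not of the form $j(j+1)$, the limit is $\alpha j_s/s$, where $j_s$ is the integer nearest to $\sqrt s$. For $s\to\infty$ the limit is zero. We then replace the $L_1$-median within the slices by the centre of a smallest ball. For $\alpha=1/2$, every even $s\le2d$ and almost every sample, the resulting affine equivariant procedure has a finite-sample breakdown point of at least $1/4-d(d+3)/n$.

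*AMS Subject Classifications:* Primary 62F35; secondary 62H12.
*Key words:* Dimension reduction; Implosion; $L_1$-median; S-estimator.

## 1 Introduction

Nonparametric regression with many explanatory variables is rarely practicable until their number has been reduced. A standard framework for such a reduction is the model of Li (1991),

$$y=g(\beta_1'x,\dots,\beta_K'x,e).\tag{1.1}$$

Here $x\in\mathbb R^d$, the error $e$ is independent of $x$, and $g$ is unknown. The vectors $\beta_1,\dots,\beta_K$ span the effective dimension reduction (edr) space. Sliced Inverse Regression (SIR) estimates this space by standardizing the regressors, sorting them into $H$ slices according to the response, and extracting principal components from the slice means. The slices may be very small (Hsing and Carroll, 1992). If $d$ grows with the sample size $n$, then under regularity conditions SIR is consistent precisely when $d/n\to0$ (Lin, Zhao and Liu, 2018).

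Gather, Hilker and Becker (1998), hereafter GHB, show that one outlier can ruin SIR. They introduce Generalized SIR (GSIR), in which other estimators may be used at each step, and define its finite-sample breakdown point. Their procedure DAME combines an S-estimator of scatter, the $L_1$-median within slices, and projection pursuit principal components. Later work includes influence functions for SIR (Prendergast, 2005), methods based on inverse medians (Dong, Yu and Zhu, 2015; Babos and Artemiou, 2020), and a heavy-tailed inverse model (Chiancone, Forbes and Girard, 2017). For general two-stage estimators, Tang and Phillips (2016) point out that breakdown depends on how many replacements are needed to move the first stage to a prescribed value.

Theorem 4.1 of GHB gives the exact fraction of outliers which makes the leading eigenvalue of DAME explode. For implosion, with slices of size $s\ge3$, its lower and upper bounds differ by a factor of about $s/2$. The guaranteed breakdown point is therefore only of order $1/s$. We know of no later result which narrows this gap or improves the guarantee within GSIR. This paper does both.

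Section 2 recalls the definitions. In Section 3 we show that, for high-dimensional elliptical regressors and fixed $s$, about $\sqrt s$ replacements in each affected slice are necessary and sufficient to make DAME implode. Section 4 introduces a procedure for which the corresponding number is at least $\min(\lfloor s/2\rfloor,d)$ at almost every sample, apart from a total correction of $d(d+3)$ replacements. That section also gives upper bounds for competing procedures. The longer proofs are in the Appendix.

## 2 Generalized SIR and its finite-sample breakdown point

Let $n=Hs\ge d+1$ with $H,s\ge2$. The observations carry labels $1,\dots,n$. They are sorted by $y$, with ties resolved by label, and divided into $H$ slices of size $s$. For fixed $\alpha\in[1/2,1)$ put

$$q=\lfloor H\alpha\rfloor,\qquad k=\frac{q(q+1)}2,\qquad b=\lceil s/2\rceil,\qquad p=\lfloor s/2\rfloor+1=s-b+1.$$

A scatter estimator $C_1$ gives standardized points $C_1^{-1/2}x_i$. A translation equivariant location estimator $T_2$, applied within the slices, gives $\hat m_1,\dots,\hat m_H$. Principal components are then computed by projection pursuit (Li and Chen, 1985), using a scale estimator of the type of Rousseeuw and Croux (1993). The leading eigenvalue is

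$$\lambda_1=\max_{\|a\|=1}\Big(\big\{|a'(\hat m_h-\hat m_{h'})|:h<h'\big\}_{(k)}\Big)^2,\tag{2.1}$$

where the subscript denotes the $k$-th smallest value. All procedures considered below use this step. DAME takes the $L_1$-median as $T_2$.

Following Donoho and Huber (1983), we corrupt a sample by replacing $m\ge0$ pairs $(x_i,y_i)$ with arbitrary pairs. The new points are called *outliers*, wherever they lie, and the others *clean*. Both the standardization and the slices are recomputed from the corrupted sample.

Let $\varepsilon_1$ be the breakdown point of $C_1$, so that for $m<n\varepsilon_1$ the estimate stays in a compact set of positive definite matrices. If the scatter matrix $\Sigma$ is known, we take $C_1\equiv\Sigma$ and $\varepsilon_1=1$. Let $\varepsilon_+$ and $\varepsilon_-$ be the smallest fractions $m/n$ for which $\sup\lambda_1=\infty$ and $\inf\lambda_1=0$, respectively. The breakdown point of GHB (Definition 3.3) is

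$$\varepsilon^\star=\min\{\varepsilon_1,\varepsilon_+,\varepsilon_-\}.$$

For DAME and $s\ge3$, their Theorem 4.1 states that

$$\varepsilon_+=\frac{(H-q)b}{n},\qquad \frac qn\le\varepsilon_-\le\frac{(q+1)b}{n}.\tag{2.2}$$

It assumes general position, a separation condition on the medians of all possible clean slices, and that these fractions are below $\varepsilon_1$. For $s=2$ it gives $\varepsilon_-=q/n$.

The maximization in (2.1) can be removed from the problem.

**Lemma 2.1** *Let $\Delta$ be the $k$-th smallest of the distances $\|\hat m_h-\hat m_{h'}\|$, $h<h'$. There is $c=c(H,d)>0$ such that $c^2\Delta^2\le\lambda_1\le\Delta^2$.*

**Proof:** Projections do not increase distances, which gives the upper bound. For the lower bound, let $a$ be uniform on the unit sphere, and choose $c$ such that its first coordinate satisfies $P(|a_1|<c)<\binom H2^{-1}$. With positive probability, every projected distance is at least $c$ times the original one. $\square$

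## 3 Sensitivity of DAME in high dimensions

We let $n\to\infty$ and allow all quantities except $\alpha$ to depend on $n$. The following conditions are needed.

**(A1)** The observations are independent copies from (1.1), with $x=\mu+\Sigma^{1/2}z$, where $\Sigma$ is positive definite and $z$ has a spherically symmetric density. For $r=\|z\|/\sqrt d$, the variable $\log r$ is bounded in probability.

**(A2)** $d\to\infty$, $d/n\to0$ and $K/d\to0$.

**(A3)** $C_1$ is the matrix part of a pair $(t,C)$ which minimizes $\det C$ subject to

$$\frac1n\sum_{i=1}^n\varphi\big((x_i-t)'C^{-1}(x_i-t)\big)\le\frac{n-d}{2n}.$$

The function $\varphi$ is twice continuously differentiable, $\varphi(0)=0$, $\varphi=1$ on $[1,\infty)$, and $(1-u)^2\le\varphi'(u)\le3$ on $[0,1]$.

Condition (A1) requires no moments and includes normal and multivariate Cauchy regressors. Under (A3), $\varepsilon_1=\lfloor(n-d+1)/2\rfloor/n$ at samples in general position (Lopuhaä and Rousseeuw, 1991).

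Condition (A3) covers the translated biweight function $\rho$ used in DAME (Rocke, 1996), whatever its tuning constants. Indeed, a scalar factor in $C_1$ does not affect breakdown, so we may take the cutoff to be $1$. Then $(1-v^2)^2\le\rho'(v)/v\le1$ on $(0,1]$ and $1/6\le\rho(1)\le1/2$. Hence $\varphi(u)=\rho(\sqrt u)/\rho(1)$ has the required properties.

Let $j_s$ be the integer nearest to $\sqrt s$. Equivalently, it is the smallest positive integer $j$ with $j(j+1)\ge s$. Let $j_s^+$ be the smallest one with $j(j+1)>s$. The two numbers agree unless $s$ has the form $j(j+1)$, in which case they differ by one.

**Theorem 3.1** *Assume (A1)–(A3).*

1. *Let $s\ge3$ be fixed and $\alpha j_s^+/s<1/2$, which always holds for $s\ge4$. Then*
$$\frac{\alpha j_s}{s}-o_P(1)\le\varepsilon_-(\mathrm{DAME})\le\frac{\alpha j_s^+}{s}+o_P(1).$$
*In particular, if $s$ is not of the form $j(j+1)$, then $\varepsilon_-(\mathrm{DAME})\to\alpha j_s/s$ in probability.*
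2. *If $s\to\infty$, then $\varepsilon_-(\mathrm{DAME})$, and hence $\varepsilon^\star(\mathrm{DAME})$, tends to zero in probability.*

Neither bound in (2.2) thus has the right order in $s$ in this setting. Part 2 includes the common choice of a fixed number of slices. Both parts hold for every link function, even for a linear model without noise.

The reason is that high-dimensional observations are nearly orthogonal (cf. Hall, Marron and Neeman, 2005). The unit vectors pointing from $\mu$ to $s-j$ clean points therefore have a sum of length about $\sqrt{s-j}$. Placing $j$ outliers at $\mu$ makes $\mu$ the $L_1$-median as soon as $j$ exceeds this length. Most of the proof is spent on showing that nothing is gained by choosing other targets, distorting the S-estimator, or shifting the slices through the responses.

## 4 A specific GSIR procedure: SBIR

### 4.1 The procedure and its breakdown point

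We seek a location estimator which resists distant outliers as well as the $L_1$-median does, but which is harder to move to a prescribed point. We start from the smallest ball covering half of the data, which is the multivariate least median of squares estimator of Rousseeuw (1984), and add a condition on its boundary.

**Definition 4.1** *Let $\kappa=\min\{\lfloor s/2\rfloor,d\}$. A closed ball is admissible for a slice if it contains at least $p$ points of the slice and has at least $\kappa+1$ of them on its boundary. Points are counted with multiplicity, and radius zero is allowed. Let $T_2$ be the centre of an admissible ball of smallest radius, or the slice mean if no ball is admissible. The resulting GSIR procedure is called SBIR (Smallest Ball Inverse Regression).*

For prescribed sets of covered labels and boundary labels, the possible centres form a polyhedron on which the squared radius is strictly convex. Thus each feasible choice of label sets has a unique best centre, and the overall minimum is attained. Ties between label sets are resolved lexicographically. The estimator is translation, scale and orthogonal equivariant. By Lemma 3.2 of GHB, SBIR is affine equivariant if $C_1$ is.

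Put $D=d(d+3)/2$. We use one condition on the clean regressors.

**(G)** No hyperplane contains $d+1$ of the $x_i$. Moreover, if $A_1,\dots,A_l$ are disjoint nonempty sets of these points with $\sum_i(|A_i|-1)\ge D$, then no nonconstant polynomial of degree at most two is constant on each $A_i$.

Condition (G) holds outside a Lebesgue null set. For its second part it suffices to consider $\sum_i(|A_i|-1)=D$. Let $\Phi(x)\in\mathbb R^D$ list the monomials of degree one and two, and choose a base point in each $A_i$. Form the determinant of the $D$ differences between $\Phi$ at another point of $A_i$ and $\Phi$ at its base point. This is a polynomial in the sample. It is not identically zero, because we can put all base points at $0$ and choose the other points with linearly independent values of $\Phi$. There are only finitely many such determinants.

**Theorem 4.2** *Let the regressors satisfy (G), let the responses be arbitrary, and let $C_1$ be any scatter estimator, with breakdown point $\varepsilon_1$ at this sample. Then SBIR has the following properties.*

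1. *$\varepsilon_+\ge\min\{\varepsilon_1,(H-q)b/n\}$. If $(H-q)b/n<\varepsilon_1$, then $\varepsilon_+=(H-q)b/n$.*
2. *The implosion breakdown point satisfies*
$$\varepsilon_-\ge\min\Big\{\varepsilon_1,\ \frac{(q+1)\kappa-d(d+3)}{n}\Big\}.$$
3. *If $\alpha=1/2$, $s\le2d+1$ and $\varepsilon_1\ge\lfloor(n-d+1)/2\rfloor/n$, then*
$$\varepsilon^\star\ge\frac{\lfloor s/2\rfloor}{2s}-\frac{d(d+3)}n .$$
*For even $s$, the right-hand side is $1/4-d(d+3)/n$.*

SBIR thus retains the explosion breakdown point of DAME. For even $s\le2d$, the *upper* bound on $\varepsilon_-$ in (2.2) has become a *lower* bound, up to the term $d(d+3)/n$. No distributional model or separation condition is involved. For example, assume (A1)–(A3), $\alpha=1/2$, $d^2/n\to0$, and $s\to\infty$ with $s\le2d$. Then the breakdown point of DAME tends to $0$, while that of SBIR tends to $1/4$.

For normal regressors and fixed $s$, the requirement $d^2/n\to0$ can be weakened to $d/n\to0$. In this case we also get an explicit lower bound for the separation of the slice locations.

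**Theorem 4.3** *Assume (A1)–(A3), let $s\ge2$ be fixed, and suppose that $r\to1$ in probability, as for normal regressors. Let $0<\gamma<\min\{\alpha b/s,1/2\}$. With probability tending to one, SBIR satisfies*

$$\Delta\ge\frac{\{\operatorname{tr}(C_1^{-1}\Sigma)\}^{1/2}}{4p}$$

*at every corrupted sample with at most $\gamma n$ outliers. Hence $\varepsilon_-\ge\min\{\alpha b/s,1/2\}-o_P(1)$. For $\alpha=1/2$, $\varepsilon^\star\to b/(2s)$ in probability.*

The numerator is the typical distance of a standardized clean point from the standardized centre $\mu$. The table shows the limiting values for $\alpha=1/2$ under the conditions of Theorem 4.3.

| $s$ | Range for $\varepsilon_-$ from (2.2) | $\varepsilon_-$ of DAME | $\varepsilon^\star$ of SBIR |
|---|---|---|---|
| 5 | 0.100–0.300 | 0.200 | 0.300 |
| 10 | 0.050–0.250 | 0.150 | 0.250 |
| 25 | 0.020–0.260 | 0.100 | 0.260 |
| 100 | 0.005–0.250 | 0.050 | 0.250 |

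### 4.2 Upper bounds for other procedures

The next result limits what can be achieved by another choice of $T_2$.

**Theorem 4.4** *Consider a GSIR procedure which uses (2.1).*

1. *Suppose that, whenever $p$ points of a slice coincide, $T_2$ equals their common value. If $(q+1)p/n<\varepsilon_1$, then $\varepsilon_-\le(q+1)p/n$.*
2. *If $\Sigma$ is known and $T_2$ is translation and scale equivariant, then at every sample and for every $\alpha$,*
$$\varepsilon^\star\le\frac14\Big(1+\frac1H\Big)\Big(1+\frac1s\Big).$$
3. *Let $\Sigma$ be known and $y_1<\dots<y_n$. Suppose that $T_2$ is translation equivariant, and continuously differentiable on some nonempty open subset of $(\mathbb R^d)^s$. Then $\varepsilon_-\le qd/n$ on a nonempty open set of regressor samples.*

**Remark 4.5**

1. Both terms in $\kappa=\min\{\lfloor s/2\rfloor,d\}$ reflect an actual limitation. For $s\le2d+1$, Theorem 4.2 matches part 1 up to one outlier per slice and the correction $d(d+3)/n$. For $s\ge2d$ and known $\Sigma$, it matches part 3 up to $d(d+2)/n$. For odd $s$, the limit $(s+1)/(4s)$ in Theorem 4.3 equals the limit of the bound which part 2 gives for known $\Sigma$.
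2. Some restriction on the principal component step is needed in such comparisons, because merely clipping the eigenvalues would exclude explosion and implosion. This is why we leave that step of DAME unchanged.
3. As in GHB, breakdown refers to eigenvalues. We make no claim about the bias or efficiency of the estimated directions. The bound in Theorem 4.2(2) is informative only if $(q+1)\kappa>d(d+3)$, and direct computation of $T_2$ requires a search over subsets of a slice. Both points favour many slices of moderate size.
4. For DAME, we do not determine the exact value of $\varepsilon_-$ in fixed dimension, or its limit when $s=j(j+1)$.

## Appendix: Proofs

We begin with a counting argument which is used for both procedures. Suppose that $m<n\varepsilon_1$ replacements can make $\lambda_1$ arbitrarily small. By compactness there is a sequence of corrupted samples with $\lambda_1\to0$ along which

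- the replaced labels and the assignment of labels to slices are constant;
- $C_1$ converges to a positive definite matrix;
- each $\hat m_h$ converges or tends to infinity in norm;
- each distance $\|\hat m_h-\hat m_{h'}\|$ converges in $[0,\infty]$.

We call this an *imploding sequence*. Two slices are equivalent if the distance between their locations tends to zero, and the equivalence classes are called *clusters*.

**Lemma A.1** *Let $j,E>0$. If every cluster $\mathcal C$ of an imploding sequence contains at least $j|\mathcal C|-E$ outliers, then $m\ge j(q+1)-2E$.*

**Proof:** Let $c_1,c_2,\dots$ be the cluster sizes. By Lemma 2.1, at least $k$ pairs of slices are equivalent. Since $H\ge q+1$,

$$\sum_i c_i^2\ge q(q+1)+H\ge(q+1)^2.$$

Put $f=E/j$ and $w=\sum_i(c_i-f)_+$, so that $m\ge jw$. Since $c_i\le w+f$, we have $c_i^2\le fc_i+(w+f)(c_i-f)_+$. Summing and using $H<2(q+1)$ gives

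$$(q+1)^2<2f(q+1)+w(w+f).$$

If $w\le q+1-2f$, the right-hand side is at most $(q+1)^2$, a contradiction. Hence $w>q+1-2f$. $\square$

### Proof of Theorem 3.1

By affine equivariance we may take $\mu=0$ and $\Sigma=I$. For a corrupted sample put $W=C_1^{-1}/\operatorname{tr}C_1^{-1}$. Up to a common scalar factor, the standardized clean points are $W^{1/2}z_i$, and we work in these coordinates. Let

$$\mathcal W_L=\{W\text{ positive semidefinite}:\ \operatorname{tr}W=1,\ \|W\|\le L/d\},$$

where $\|\cdot\|$ is the operator norm. The Frobenius norm of such a matrix satisfies $\|W\|_F^2\le L/d$. Two lemmas are needed. The first limits the influence of the outliers on the standardization.

**Lemma A.2** *Assume (A1)–(A3). For each $\gamma\in(0,1/2)$ there is $L$ such that, with probability tending to one, $W\in\mathcal W_L$ for all corrupted samples with $m\le\gamma n$.*

**Proof:** Put $\delta=(1/2-\gamma)/4$. By (A1), choose $M$ such that $\mathrm E\min(1,3r^2/M)\le\delta$ for all large $n$. With probability tending to one, the corresponding sample average is at most $2\delta$. Since $\varphi(u)\le\min(1,3u)$ and $\gamma+2\delta<1/2$, the pair $(0,MdI)$ then satisfies the constraint in (A3) for every corrupted sample, if $n$ is large. Thus any minimizer $(t,C)$ has $\det C\le(Md)^d$. The arithmetic–geometric mean inequality gives

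$$\operatorname{tr}C^{-1}\ge1/M.\tag{A.1}$$

For a unit vector $a$, the variable $a'z$ is $r$ times an independent variable whose density is bounded by an absolute constant when $d\ge3$. By (A1), there is therefore $\tau>0$ such that, for large $n$, every slab $\{z:|a'z-c|\le\tau\}$ has probability at most $\delta/2$. For a class of sets of Vapnik–Chervonenkis dimension $v$, the expected maximal difference between empirical and true probabilities is $O(\sqrt{v/n})$ (Vershynin, 2018, Section 8.3). For slabs, $v=O(d)$. Hence, with probability tending to one, each such slab contains at most $\delta n$ original points.

Write $\tilde z_i$ for the points of the corrupted sample, and put $Q_i=(\tilde z_i-t)'C^{-1}(\tilde z_i-t)$. By the constraint, at most $(1/2+\delta)n$ points have $\varphi(Q_i)>1/(1+2\delta)$. There are at least $(1/2+4\delta)n$ clean points. Hence at least $3\delta n$ clean points satisfy

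$$3(1-Q_i)\ge1-\varphi(Q_i)\ge\delta,$$

and therefore $\varphi'(Q_i)\ge\delta^2/9$. For each unit vector $a$, at least $2\delta n$ of these also satisfy $|a'(\tilde z_i-t)|>\tau$. It follows that

$$S:=\sum_i\varphi'(Q_i)(\tilde z_i-t)(\tilde z_i-t)'\succeq\frac{2\delta^3\tau^2n}{9}\,I.$$

For fixed $t$, the matrix $C^{-1}$ maximizes the log determinant under a constraint whose gradient is $S/n\neq0$. The Lagrange condition gives $C=\nu S$ with $\nu>0$. Multiplying by $C^{-1}$ and taking traces, we get

$$d=\nu\sum_i\varphi'(Q_i)Q_i\le3n\nu.$$

Consequently $C\succeq(2\delta^3\tau^2d/27)I$. Together with (A.1), this proves the lemma. $\square$

Number the original observations in their sorted order, and put $v_i=W^{1/2}z_i/r_i$. Given $W$, a unit vector $a$, a positive integer $\ell$ and $\eta>0$, call an index $i$ *regular* if

$$|a'v_i|\le\eta\qquad\text{and}\qquad|v_i'v_{i'}-\delta_{ii'}|\le\eta\quad\text{whenever }|i-i'|\le\ell.$$

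**Lemma A.3** *Assume (A1) and (A2), and fix $L,\ell,\eta$. With probability tending to one, at most $\eta n$ indices are irregular, simultaneously for all $W\in\mathcal W_L$ and all unit vectors $a$.*

**Proof:** We first remove the dependence caused by sorting. Let $\Pi$ be the orthogonal projection onto a $K$-dimensional space containing $\Sigma^{1/2}\beta_1,\dots,\Sigma^{1/2}\beta_K$, and let $U=z/\|z\|$. The direction $V$ of $(I-\Pi)U$ is uniform on the unit sphere of the orthogonal complement. It is independent of $(\Pi U,r,e)$, and hence of $y$.

Take further independent variables $\chi$ and $\xi^0$, with $\chi\ge0$, $\chi^2\sim\chi^2_{d-K}$ and $\xi^0\sim N(0,\Pi)$. Then $\xi=\chi V+\xi^0$ is standard normal and independent of $y$. We have

$$\mathrm E\|\sqrt d\,\Pi U\|^2=\mathrm E\|\xi^0\|^2=K,\qquad d\,\mathrm E(1-\|(I-\Pi)U\|)^2\le K,$$

and $\mathrm E(\chi-\sqrt d)^2\le\mathrm E(\chi^2-d)^2/d\le K+2$. Therefore $\mathrm E\|z/r-\xi\|^2=O(K+1)$.

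Carry out this construction for every observation. After sorting, the $\xi_i$ are still independent and standard normal, and

$$\sup_{W\in\mathcal W_L}\frac1n\sum_i\|v_i-W^{1/2}\xi_i\|^2=O_P\Big(\frac{K+1}{d}\Big)=o_P(1).\tag{A.2}$$

Fix a lag $l\in\{0,\dots,\ell\}$ and put $\Gamma_i=\xi_i\xi_{i+l}'-\delta_{l0}I$ for $i\le n-l$. With the trace inner product,

$$\mathrm E\|\Gamma_i\|_F^2\le2d^2,\qquad \mathrm E\langle W,\Gamma_i\rangle^2\le2L/d.$$

The indices can be split into at most two sets $J$, within each of which the $\Gamma_i$ are independent. For $l\ge1$, split according to the parity of $\lfloor(i-1)/l\rfloor$. Let $\sigma_i$ be independent random signs. Symmetrization and the contraction inequality for the 1-Lipschitz function $|\cdot|$ (Ledoux and Talagrand, 1991) give

$$\begin{aligned}
\mathrm E\sup_W\sum_{i\in J}|\langle W,\Gamma_i\rangle|
&\le\sup_W\sum_{i\in J}\mathrm E|\langle W,\Gamma_i\rangle|+4\,\mathrm E\sup_W\Big|\Big\langle W,\sum_{i\in J}\sigma_i\Gamma_i\Big\rangle\Big|\\
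&\le n\sqrt{2L/d}+4\sqrt{2Lnd}=o(n).
\end{aligned}$$

Moreover,

$$\sup_{W,a}\frac1n\sum_i(a'W^{1/2}\xi_i)^2\le\frac Ld\Big(1+\Big\|\frac1n\sum_i\xi_i\xi_i'-I\Big\|_F\Big)=O_P(d^{-1}+n^{-1/2}).$$

By (A.2) and the Cauchy–Schwarz inequality, the averages of $|a'v_i|$ and of $|v_i'v_{i+l}-\delta_{l0}|$ are thus $o_P(1)$, uniformly in $(W,a)$. Markov's inequality, applied to these finitely many averages, completes the proof. $\square$

Call a slice of a corrupted sample *regular* if its clean points have regular indices which differ by at most $\ell$. Corruption preserves the order of the clean points, so their index ranges in different slices are disjoint intervals. At most $n/\ell$ of these intervals have length greater than $\ell$. On the event of Lemma A.3, therefore,

$$\text{at most }(\eta+1/\ell)n\text{ slices are irregular.}\tag{A.3}$$

We now prove the theorem, working on the events of the two lemmas. We use the subgradient condition for the $L_1$-median. Suppose that a slice has $j$ outliers and that $\theta$ is not one of its clean points. Let $u_i$ be the unit vectors from $\theta$ to the clean points.

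- If $\theta$ is an $L_1$-median, then $\|\sum u_i\|\le j$.
- If all $j$ outliers are at $\theta$ and $\|\sum u_i\|<j$, then $\theta$ is the unique $L_1$-median.

*Upper bound in part 1.* Put $j=j_s^+$. Choose $\delta>0$ such that $\alpha+\delta<1$ and $(\alpha+\delta)j/s<1/2$. In each of the first $\lceil(\alpha+\delta)H\rceil$ slices, replace $j$ regressors by $0$ and keep the responses. Lemma A.2 applies to this corrupted sample.

Take $\ell=s$, any unit vector $a$, and $\eta<\min\{\delta/s,1/(2s^2)\}$. At most $\eta n<\delta H$ slices contain an irregular index, so at least $q+1$ of the altered slices contain none. In each of these, the vectors $u_i=v_i/\|v_i\|$ of the clean points satisfy

$$\Big\|\sum u_i\Big\|^2\le s-j+2\eta s^2<j^2,$$

because $s-j\le j^2-1$. Thus $q+1$ medians equal $0$, and $\lambda_1=0$. The fraction replaced tends to $(\alpha+\delta)j/s$, and $\delta$ is arbitrarily small.

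*Lower bound in part 1.* Fix $0<\gamma<\alpha j_s/s$. Choose $\eta$ and $\ell$ such that

$$6\eta s^2<1,\qquad 2j_s(\eta+1/\ell)<\alpha j_s/s-\gamma.$$

Suppose that $m\le\gamma n$ replacements cause implosion. For large $n$ we have $m<n\varepsilon_1$, so there is an imploding sequence. By Lemma A.2, its limiting matrix $W$ belongs to $\mathcal W_L$.

Call a slice *light* if it has fewer than $j_s$ outliers. These are fewer than half of its points, so its $L_1$-median stays bounded (Lopuhaä and Rousseeuw, 1991). In a cluster containing a light slice, all medians therefore converge to one point $\theta=\|\theta\|a$, with $\|a\|=1$. We claim that no light slice in this cluster is regular with respect to $(W,a)$.

Suppose that one is, and let it have $j<j_s$ outliers. For a clean point, $r_iv_i-\theta$ is a positive multiple of

$$v_i\cos\omega_i-a\sin\omega_i,\qquad\omega_i\in[0,\pi/2).$$

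By regularity, these vectors have squared norms at least $1-2\eta$ and mutual inner products at least $-3\eta$. In particular they are nonzero, and their directions satisfy $u_i'u_{i'}\ge-6\eta$. Since $j(j+1)<s$,

$$\Big\|\sum u_i\Big\|^2\ge s-j-6\eta s^2>j^2.$$

On the other hand, passing to the limit in the subgradient condition gives $\|\sum u_i\|\le j$. This contradiction proves the claim.

By (A.3), each cluster $\mathcal C$ has at most $(\eta+1/\ell)n$ light slices. It therefore contains at least $j_s|\mathcal C|-j_s(\eta+1/\ell)n$ outliers. Lemma A.1 yields

$$m\ge j_s(q+1)-2j_s(\eta+1/\ell)n>\gamma n,$$

contrary to our assumption.

*Part 2.* Fix $\ell>64$. Replace the last $j=\lceil3s/\sqrt\ell\rceil$ regressors of every slice by $0$, and keep the responses. For large $s$, the fraction replaced is at most $4/\sqrt\ell<1/2$, so Lemma A.2 applies.

Take any unit vector $a$, and choose $\eta\le1/(2\ell)$ with $\sqrt\eta<1-\alpha$. At least $(1-\sqrt\eta)H>q$ slices contain at most $\sqrt\eta\,s$ irregular indices. Divide the clean points of such a slice into at most $s/\ell+1$ consecutive blocks of length at most $\ell$. Within a block, the directions of the regular points have a sum of squared norm at most $\ell+2\eta\ell^2\le2\ell$. For large $s$, the sum over all clean points thus satisfies

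$$\Big\|\sum u_i\Big\|\le(s/\ell+1)\sqrt{2\ell}+\sqrt\eta\,s<3s/\sqrt\ell\le j.$$

Again $q+1$ medians equal $0$. Hence $\varepsilon_-\le4/\sqrt\ell$ with probability tending to one, and $\ell$ is arbitrarily large. $\square$

### Proof of Theorem 4.2

Let $m<n\varepsilon_1$, so that $C_1$ stays in a compact set of positive definite matrices. We first show that *a slice with at most $b-1$ outliers has an admissible ball, and its location is bounded uniformly over all corruptions.*

Such a slice contains $p$ standardized clean points $w_1,\dots,w_p$. If $p\le d+1$, these are affinely independent and $\kappa+1=p$. The smallest ball having all of them on its boundary is admissible. If $p>d+1$, consider the nonempty polyhedron

$$\{(\theta,c)\in\mathbb R^{d+1}:\ \|w_i\|^2-2\theta'w_i\le c,\ i=1,\dots,p\}.$$

It contains no line, because the $w_i$ lie in no hyperplane. It therefore has a vertex, at which at least $d+1=\kappa+1$ constraints are active. This vertex defines an admissible ball with centre $\theta$.

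In both cases, the radius is the circumradius of $\kappa+1$ affinely independent standardized clean points. There are finitely many choices of these points, so compactness gives a uniform bound on the radius. A smallest admissible ball has no larger radius, and it contains a clean point because $p>b-1$. Its centre is therefore bounded.

*Part 1.* If $m<(H-q)b$, at least $q+1$ slices have at most $b-1$ outliers. Then $k$ of the distances are bounded, and so is $\lambda_1$.

Conversely, suppose that $(H-q)b<n\varepsilon_1$. Fix $u\neq0$. For $h=1,\dots,H-q$, replace $b$ regressors in slice $h$ by $thu$, keep the responses, and let $t\to\infty$. Write $o_h=thC_1^{-1/2}u$.

If $s$ is odd, then $b=p$ and $\hat m_h=o_h$. If $s$ is even, every admissible ball contains both $o_h$ and a clean point. The ball whose diameter joins $o_h$ to a nearest clean point of the slice has $b+1=p$ points on its boundary. It is thus admissible and minimal, and every minimal ball is of this form. Hence $\hat m_h=o_h/2+O(1)$.

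In either case, only $q(q-1)/2<k$ distances remain bounded and the others diverge. Lemma 2.1 gives $\lambda_1\to\infty$.

*Part 2.* Consider an imploding sequence with $C_1\to C$, and let $j_h$ be the number of outliers in slice $h$. If $j_h<\kappa$, then $j_h\le b-1$. The slice then has a bounded location, and its selected ball has a set $A_h$ of $\kappa+1-j_h$ clean points on the boundary. Passing to a subsequence, we may assume that these sets do not change.

Let $\mathcal C$ be a cluster containing such a slice. Its locations have a common finite limit $\theta$. The nonconstant quadratic polynomial

$$x\mapsto\|C^{-1/2}x-\theta\|^2$$

is constant on each of the disjoint sets $A_h$ with $h\in\mathcal C$ and $j_h<\kappa$. Condition (G) implies

$$\sum_{h\in\mathcal C}(\kappa-j_h)_+<D.$$

For any other cluster this sum is zero. Thus every cluster contains at least $\kappa|\mathcal C|-D$ outliers, and Lemma A.1 gives

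$$m\ge(q+1)\kappa-2D=(q+1)\kappa-d(d+3).$$

*Part 3.* Here $\kappa=\lfloor s/2\rfloor$, both $q+1$ and $H-q$ are at least $H/2$, and $\varepsilon_1\ge1/2-d/(2n)$. The assertion follows from parts 1 and 2. $\square$

### Proof of Theorem 4.3

We use the coordinates and lemmas from the proof of Theorem 3.1. In these coordinates we must show that $\Delta\ge1/(4p)$. Add the requirement $|r_i-1|\le\eta$ to the definition of a regular index. Since $r\to1$ in probability, (A.3) remains valid with $2\eta$ in place of $\eta$, with probability tending to one.

Let $\theta=\|\theta\|a$ be any point. Consider a slice which has at most $b-1$ outliers and is regular with respect to $(W,a)$. The Gram matrix of any $p$ of its clean points $r_iv_i$ differs from the identity by $O(\eta)$ in each entry.

The circumradius of $p$ orthonormal vectors is $\sqrt{1-1/p}\le1-1/(2p)$, and the circumradius is a continuous function of the Gram matrix near the identity. For small $\eta$, depending only on $p$, the slice therefore has an admissible ball of radius at most $1-3/(8p)$. Its location is then within this distance of one of its clean points.

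On the other hand, for small $\eta$, each clean point of the slice has distance at least

$$r_i\{\|v_i\|^2-(a'v_i)^2\}^{1/2}\ge1-\frac1{8p}$$

from the line spanned by $a$. Hence $\|\hat m_h-\theta\|\ge1/(4p)$.

Apply this with $\theta=\hat m_{h'}$ for each $h'$ in turn, as Lemma A.3 permits. The number of slices with at least $b$ outliers is at most $\gamma n/b=\alpha'H$, where $\alpha'=\gamma s/b<\alpha$. The number of pairs of locations at distance less than $1/(4p)$ is consequently at most

$$\tfrac12(\alpha'H)^2+s(2\eta+1/\ell)H^2.$$

Since $k/H^2\to\alpha^2/2$, this is eventually less than $k$ if $\eta$ and $1/\ell$ are small enough. This proves the bound on $\Delta$. As $\gamma<\varepsilon_1$ for large $n$, the bound on $\varepsilon_-$ follows from Lemma 2.1.

Finally, let $\alpha=1/2$. Condition (G) holds almost surely, and $b/(2s)\le1/3$ while $\varepsilon_1\to1/2$. Theorem 4.2(1) gives $\varepsilon_+\to b/(2s)$, and hence $\varepsilon^\star\to b/(2s)$ in probability. $\square$

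### Proof of Theorem 4.4

All replacements below keep the responses. In parts 2 and 3 we work in the fixed standardized coordinates.

*Part 1.* Put $p$ regressors at $0$ in each of $q+1$ slices. Their locations coincide, so $\lambda_1=0$.

*Part 2.* We use the classical scaling argument which links breakdown to exact fit (cf. Rousseeuw and Leroy, 1987). Let $b_h\in\{1,\dots,s\}$ be the smallest number of replacements which makes $T_2$ unbounded in slice $h$. If $b_h-1$ points of the slice are multiplied by $t\to\infty$, its location stays bounded. Now divide the whole slice by $t$. The result differs from the original slice in at most $s-b_h+1$ points, and its location tends to $0$.

Let $c$ be the $(H-q)$-th smallest of the $b_h$. There are $H-q$ slices with $b_h\le c$. Their locations can be moved successively arbitrarily far from each other and from the remaining ones. There are also $q+1$ slices with $b_h\ge c$, whose locations can all be moved towards $0$. By Lemma 2.1,

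$$n\varepsilon_+\le(H-q)c,\qquad n\varepsilon_-\le(q+1)(s+1-c).$$

The product of the right-hand sides is at most $(H+1)^2(s+1)^2/16$. Taking square roots gives the assertion.

*Part 3.* Let $Z=(z_1,\dots,z_s)$ belong to the open set on which $T_2$ is continuously differentiable. Translation equivariance gives $\sum_i\partial T_2/\partial z_i=I$, so the Jacobian at $Z$ has rank $d$. Choose $d$ linearly independent columns. They belong to at most $d$ points of the slice.

By the implicit function theorem, any slice sufficiently close to $Z$ can be given any location sufficiently close to $T_2(Z)$ by altering only these points. The samples whose $H$ slices all lie in a small open neighbourhood of $Z$ form a nonempty open set. At each such sample, at most $qd$ replacements move the locations of slices $2,\dots,q+1$ onto that of slice $1$. Then $\lambda_1=0$. $\square$
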